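# A Short Proof of the Quadratic Advantage in Quantum PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salmon, Strelchuk and Gur [COLT 2024] proved that a concept class of VC dimension $d$ can be $(\epsilon,\delta)$-PAC learned with $O(\epsilon^{-1/2}[d+\log(1/\delta)]\log^9(1/\epsilon))$ calls to a circuit that prepares a quantum sample, or to its inverse. Their proof simulates an equivalence query algorithm of Głuch and Urbanke. We give a short direct proof, which also lowers the exponent 9 to 3. It uses only the rotation formula for Grover's algorithm, the textbook bound for consistent learners, and an induction on the number of mistakes made at a point.

A variant of the argument gives
$$O\left(\frac{1}{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\right)$$
calls, which is optimal up to a constant factor.

## 1 Introduction

In Valiant's probably approximately correct (PAC) model [1], a learner tries to predict the values of an unknown function $c$ from a known class $\mathcal C\subseteq\{0,1\}^{\mathcal X}$. It sees examples $(x,c(x))$, with $x$ drawn from an unknown distribution $\mathcal D$. With probability at least $1-\delta$, it must return a hypothesis that is wrong on a set of $\mathcal D$-probability at most $\epsilon$. When $\mathcal C$ has VC dimension $d$, the number of examples needed is [2, 3, 4]
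$$\Theta\left(\frac1\epsilon\left[d+\log\frac1\delta\right]\right).\tag{1}$$

Bshouty and Jackson [5] replaced random examples by copies of the *quantum sample*
$$|\psi_c\rangle=\sum_{x\in\mathcal X}\sqrt{\mathcal D(x)}\,|x\;c(x)\rangle .$$
Arunachalam and de Wolf [6] showed that (1) remains optimal in that model.

Salmon, Strelchuk and Gur [7] instead gave the learner a unitary $Q_c$ that prepares $|\psi_c\rangle$, together with its inverse. Their main theorem [7, Theorem 1.1] states that, for every concept class,
$$O\left(\frac1{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\log^9\frac1\epsilon\right)\tag{2}$$
calls suffice. They also proved a lower bound of $\Omega(d/\sqrt\epsilon)$ and asked for the gap to be closed. Isogai, Yoshida and Murao [8] have since shown that the advantage disappears, in the worst case, without the inverse. They record (2) as the known upper bound when the inverse is available, and we know of no proof of (2) other than the original.

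### 1.1 Our results

Our main contribution is a short proof of the following theorem. It implies (2), in the same model and for the same parameters.

**Theorem 1.1.** *Every concept class of VC dimension $d$ has, for all $\epsilon,\delta>0$, a quantum $(\epsilon,\delta)$-learner whose worst-case number of calls to $Q_c$ and $Q_c^\dagger$ is*
$$O\left(\frac1{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\log^3\frac1\epsilon\right).$$

Reusing examples between the rounds of the learner removes the remaining logarithms.

**Theorem 1.2.** *The bound in Theorem 1.1 can be replaced by*
$$O\left(\frac1{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\right).$$

We also show that the term $\log(1/\delta)/\sqrt\epsilon$ is necessary (Theorem 6.1). Together with the lower bound of [7], this closes the gap.

### 1.2 Technical overview

The proof in [7] has three layers. The first is the theorem of Głuch and Urbanke [9] on learning from random counterexamples. This is the source of the $\log^9$ factor, and its proof follows the evolution of a clipped majority vote. The second is Grover search with an unknown amplitude [10], which supplies the counterexamples. The third deals with searches that fail, using a query budget, a concentration bound and a further weighted vote. Our proof needs none of these layers.

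We choose concepts $h_1,\dots,h_T$ one after another and return their plain majority vote. The proof has a single invariant:

> The points at which at least $j$ of the hypotheses are wrong have total probability at most $9^{-j}$.

A quantum sample carries the label of each point, so we can mark the points that have suffered $j$ mistakes so far. By the invariant, Grover's algorithm with $3^j$ oracle calls cannot overshoot, and it multiplies the probability of every marked point by about $9^j$. A concept consistent with a small amplified sample is therefore wrong on marked points of total probability at most $9^{-j}/(9T)$. Summing over the $T$ rounds gives the invariant for $j+1$. The number of Grover iterations is fixed in advance, and the learner never estimates a probability or tests whether a search has succeeded.

Several ingredients come from earlier work. Training on examples filtered by earlier mistakes is the idea of boosting, due to Schapire [11], and Freund [12] filters by the number of such mistakes. Simon [13] and Hanneke [4] apply the VC bound inside the error regions of earlier hypotheses. Their use of nested samples also lies behind Section 5. Amplitude amplification is used to prepare reweighted examples in quantum boosting [14, 15], and the gain from stopping it before it overshoots is used by Aaronson and Ambainis [16].

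The closest algorithm is that of [9], which also groups points by the current vote, samples for each group, and fits one consistent concept per round. We group points by their number of mistakes, which never decreases, and we sample each group directly. This is what reduces the analysis to a union bound. Our marked sets are more general than those of equivalence queries, so we bypass the theorem of [9] and do not reprove it.

### 1.3 Open problems

Our learners output majority votes, which need not belong to $\mathcal C$. We do not know the optimal complexity when the output must lie in $\mathcal C$. Our argument also needs a concept consistent with all the data, so it does not address the agnostic problem raised in [8].

### 1.4 Organisation

Section 2 states the model and the two standard facts that we use. Sections 3 and 4 contain the whole proof of Theorem 1.1. The remaining sections are supplements: Section 5 proves Theorem 1.2, and Section 6 shows that it is tight.

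## 2 Preliminaries

As in [7], the domain $\mathcal X$ is finite. The learner may call a unitary $Q_c$ and its inverse, where $Q_c|\mathrm{IN}\rangle=|\psi_c\rangle$ for a known state $|\mathrm{IN}\rangle$. Only these calls are counted. The *error set* of a hypothesis $h$ is
$$E(h)=\{x\in\mathcal X:h(x)\ne c(x)\}.$$
An $(\epsilon,\delta)$-learner must, for every $c\in\mathcal C$, every $\mathcal D$ and every such $Q_c$, output some $h\in\{0,1\}^{\mathcal X}$ with $\mathcal D(E(h))\le\epsilon$, with probability at least $1-\delta$.

Logarithms in asymptotic bounds are read as being at least 1. We may thus assume $\epsilon,\delta\le1/2$. We also assume $d\ge1$, since otherwise $\mathcal C$ has only one concept.

The first standard fact concerns hypotheses that are *consistent* with a sample, meaning that they agree with all of its labels.

**Theorem 2.1** (Blumer, Ehrenfeucht, Haussler and Warmuth [2]). *For $\alpha,\beta\in(0,1/2]$ there is an integer*
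$$m(\alpha,\beta)=O\left(\frac1\alpha\left[d\log\frac1\alpha+\log\frac1\beta\right]\right),$$
*depending only on $\alpha,\beta,d$, with the following property. Draw $m(\alpha,\beta)$ independent points from any distribution $\mu$ on $\mathcal X$, and label them by $c\in\mathcal C$. With probability at least $1-\beta$, every $h\in\mathcal C$ consistent with these examples has $\mu(E(h))\le\alpha$.*

For Theorem 1.1 we need this only at the coarse accuracy $\alpha=\Theta(1/\log(1/\epsilon))$.

The second fact is Grover's rotation formula. For a known set $G\subseteq\mathcal X\times\{0,1\}$, let $\Pi$ be the projection onto $\operatorname{span}\{|x\;y\rangle:(x,y)\in G\}$. The Grover operator
$$W=Q_c\big(2|\mathrm{IN}\rangle\langle\mathrm{IN}|-I\big)Q_c^\dagger\,(I-2\Pi)$$
costs two calls. Write $|\psi_c\rangle=\sin\theta\,|g\rangle+\cos\theta\,|b\rangle$ with $\theta\in[0,\pi/2]$, where $|g\rangle$ and $|b\rangle$ are the normalisations of $\Pi|\psi_c\rangle$ and $(I-\Pi)|\psi_c\rangle$. A vanishing component is omitted. For every odd $q\ge1$ we have [17]
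$$W^{(q-1)/2}\,Q_c|\mathrm{IN}\rangle=\sin(q\theta)\,|g\rangle+\cos(q\theta)\,|b\rangle.\tag{3}$$
Preparing this state takes exactly $q$ calls.

## 3 Grover subroutine

The only quantum step of our learners is to measure copies of the state (3).

> **Algorithm 1:** $\mathrm{Sample}(G,q,\gamma,\beta)$
>
> **Input:** a set $G\subseteq\mathcal X\times\{0,1\}$, an odd integer $q\ge1$, and $\gamma,\beta\in(0,1/2]$.
>
> **Output:** a list of labelled examples.
>
> 1. Prepare $m(\gamma/3,\beta)$ copies of the state (3).
> 2. Measure each copy in the computational basis and return all the outcomes.

The algorithm makes $q\cdot m(\gamma/3,\beta)$ calls. Both $|g\rangle$ and $|b\rangle$ are combinations of the vectors $|x\;c(x)\rangle$, so every outcome is correctly labelled, whatever the input.

**Lemma 3.1.** *Let $A=\{x:(x,c(x))\in G\}$. With probability at least $1-\beta$, the following implication holds:*
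$$\mathcal D(A)\le q^{-2}\quad\Longrightarrow\quad\mathcal D(A\cap E(h))\le\gamma q^{-2}\ \text{ for every $h\in\mathcal C$ consistent with the output.}\tag{4}$$

*Proof.* We may assume $0<\mathcal D(A)\le q^{-2}$, as (4) is trivial otherwise. Recall that $2u/\pi\le\sin u\le u$ on $[0,\pi/2]$. Since $\sin^2\theta=\mathcal D(A)$, we have $q\theta\le\frac\pi2q\sin\theta\le\frac\pi2$, and therefore
$$\sin(q\theta)\ge\tfrac2\pi\,q\theta\ge\tfrac2\pi\,q\sin\theta.$$
Let $\mu$ be the distribution of the point obtained by measuring (3). For $x\in A$,
$$\mu(x)=\frac{\sin^2(q\theta)}{\sin^2\theta}\,\mathcal D(x)\ge\frac{q^2}{3}\,\mathcal D(x).$$
Apply Theorem 2.1 to $\mu$. With probability at least $1-\beta$, every consistent $h\in\mathcal C$ has $\mu(E(h))\le\gamma/3$, and so $\mathcal D(A\cap E(h))\le3q^{-2}\mu(E(h))\le\gamma q^{-2}$. ∎

We call a run of Algorithm 1 *good* if (4) holds. The lemma assumes nothing about $G$. Hence, even when $G$ is chosen using earlier outcomes, the run is good with probability at least $1-\beta$ conditional on those outcomes.

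## 4 Upper bound on quantum learning complexity

Given hypotheses $h_1,\dots,h_t$ and an integer $j\ge0$, define
$$G_t(j)=\{(x,y):h_s(x)\ne y\text{ for at least $j$ indices }s\le t\},\qquad B_t(j)=\{x:(x,c(x))\in G_t(j)\}.$$
The learner knows $G_t(j)$. The set $B_t(j)$ consists of the points at which at least $j$ of the first $t$ hypotheses are wrong. It grows with $t$, and $B_t(0)=\mathcal X$ for all $t\ge0$.

> **Algorithm 2**
>
> **Input:** $\epsilon,\delta\in(0,1/2]$.
>
> **Output:** a hypothesis in $\{0,1\}^{\mathcal X}$.
>
> 1. Set $K=\lceil\log_9(1/\epsilon)\rceil$ and $T=2K$.
> 2. For $t=1,\dots,T$:
>    - For $j=0,\dots,K-1$, run $\mathrm{Sample}\big(G_{t-1}(j),\,3^j,\,\frac1{9T},\,\frac\delta{TK}\big)$.
>    - Choose any $h_t\in\mathcal C$ consistent with all the examples seen so far.
> 3. Return the majority vote of $h_1,\dots,h_T$, breaking ties arbitrarily.

A consistent $h_t$ always exists, because $c$ is one.

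*Proof of Theorem 1.1.* By a union bound, all $TK$ runs of Algorithm 1 are good with probability at least $1-\delta$. Fix an execution in which they are. We show by induction on $j$ that
$$\mathcal D(B_T(j))\le9^{-j}\qquad(0\le j\le K).\tag{5}$$
This is trivial for $j=0$. Suppose it holds for some $j<K$. In every round $t$, the set $B_{t-1}(j)\subseteq B_T(j)$ then satisfies the premise of (4) with $q=3^j$. A point of $B_T(j+1)$ suffers its $(j+1)$-th mistake in some round $t$, and so lies in $B_{t-1}(j)\cap E(h_t)$. Hence
$$\mathcal D(B_T(j+1))\le\sum_{t=1}^T\mathcal D\big(B_{t-1}(j)\cap E(h_t)\big)\le T\cdot\frac{9^{-j}}{9T}=9^{-(j+1)},$$
which proves (5).

The majority vote can be wrong only where at least $T/2=K$ hypotheses are wrong. Its error is therefore at most $\mathcal D(B_T(K))\le9^{-K}\le\epsilon$.

Finally, $3^K<3/\sqrt\epsilon$, so the number of calls in every execution is
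$$T\cdot m\!\left(\frac1{27T},\frac\delta{TK}\right)\cdot\sum_{j<K}3^j=O\left(\frac{T^2\log T}{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\right).$$
As $T=O(\log(1/\epsilon))$, the theorem follows. ∎

This completes the proof of the main theorem of [7].

## 5 Removing the logarithmic factors

Algorithm 2 draws new examples at every level $j$ in every round, although high levels cost far more than low ones. We now draw the examples of level $j$ only once every $2^j$ rounds. A point may suffer up to $2^j$ further mistakes before it is marked, so we space the mistake thresholds more widely.

> **Algorithm 3**
>
> **Input:** $\epsilon,\delta\in(0,1/2]$.
>
> **Output:** a hypothesis in $\{0,1\}^{\mathcal X}$.
>
> 1. Set $K=\lceil\log_{25}(1/\epsilon)\rceil$, $T=2^{K+2}$, $a_j=2^{j+1}-2$ and $r_j=T/2^j$.
> 2. For $t=1,\dots,T$:
>    - For each $j\in\{0,\dots,K-1\}$ such that $2^j$ divides $t-1$, run $\mathrm{Sample}\big(G_{t-1}(a_j),\,5^j,\,\frac1{25r_j},\,\frac\delta{r_j^2}\big)$.
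>    - Choose any $h_t\in\mathcal C$ consistent with all the examples seen so far.
> 3. Return the majority vote of $h_1,\dots,h_T$, breaking ties arbitrarily.

*Proof of Theorem 1.2.* There are $r_j$ runs at level $j$, so the probability that some run is not good is at most $\sum_{j<K}\delta/r_j<\delta$. Fix an execution in which all runs are good. We show by induction that
$$\mathcal D(B_T(a_j))\le25^{-j}\qquad(0\le j\le K).\tag{6}$$
Again $j=0$ is trivial. Suppose (6) holds for some $j<K$.

Divide the rounds into consecutive blocks of length $2^j$. For a round $t$, let $t'$ be the first round of its block, and put
$$F_t=B_{t'-1}(a_j)\cap E(h_t).$$
By (6), the level-$j$ run of round $t'$ satisfies the premise of (4). Since $h_t$ is consistent with the output of that run, $\mathcal D(F_t)\le25^{-(j+1)}/r_j$.

Now take $x\in B_T(a_{j+1})$. The blocks that begin with fewer than $a_j$ past mistakes at $x$ form an initial segment, possibly empty. Together they contain at most $a_j+2^j$ mistakes at $x$. As $a_{j+1}=a_j+2\cdot2^j$, at least $2^j$ mistakes at $x$ occur in later blocks. Thus $x\in F_t$ for at least $2^j$ values of $t$, and
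$$2^j\,\mathcal D(B_T(a_{j+1}))\le\sum_{t=1}^T\mathcal D(F_t)\le\frac T{r_j}\,25^{-(j+1)}=2^j\,25^{-(j+1)}.$$
This proves (6). Since $T/2\ge a_K$, the majority vote has error at most $25^{-K}\le\epsilon$.

The number of calls made at level $j$ is
$$r_j\cdot5^j\cdot m\!\left(\frac1{75r_j},\frac\delta{r_j^2}\right)=O\left(5^jr_j^2\log r_j\left[d+\log\frac1\delta\right]\right).$$
Writing $i=K-j$, we have $r_j=2^{i+2}$, and so
$$\sum_{j<K}5^jr_j^2\log_2r_j\le16\cdot5^K\sum_{i\ge1}(i+2)\left(\frac45\right)^i=O(5^K).$$
The theorem follows from $5^K<5/\sqrt\epsilon$. ∎

## 6 Lower bound on quantum learning complexity

For $d\ge2$ and sufficiently small $\epsilon$ and $\delta$, every $(\epsilon,\delta)$-learner makes $\Omega(d/\sqrt\epsilon)$ calls [7, Theorem 1.2]. We supply the dependence on $\delta$. The argument is a polynomial extrapolation, in the spirit of the lower bound for small-error search of Buhrman, Cleve, de Wolf and Zalka [18].

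**Theorem 6.1.** *If $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/11$, then every $(\epsilon,\delta)$-learner makes $\Omega(\log(1/\delta)/\sqrt\epsilon)$ calls in the worst case.*

*Proof.* Take a shattered pair $\{x_0,x_1\}$. For $y\in\{0,1\}$, choose $c_y\in\mathcal C$ with $c_y(x_0)=0$ and $c_y(x_1)=y$. Fix a unitary $U$ with $U|\mathrm{IN}\rangle=|x_0\;0\rangle$, and let
$$H_y=|x_1\;y\rangle\langle x_0\;0|-|x_0\;0\rangle\langle x_1\;y|.$$
For $\theta\in[0,\pi/2]$, the unitary $e^{\theta H_y}U$ is a valid oracle for $c_y$ under the distribution with $\mathcal D(x_0)=\cos^2\theta$ and $\mathcal D(x_1)=\sin^2\theta$.

Consider a learner that makes at most $L$ calls. Let $P_y(\theta)$ be the probability that, given this oracle, its output is wrong at $x_1$. The two oracles coincide at $\theta=0$, so $P_0(0)+P_1(0)=1$. Choose $P\in\{P_0,P_1\}$ with $P(0)\ge1/2$. Put $\tau=2\sqrt\epsilon$, so that $2\tau<\pi/2$. On $[\tau,2\tau]$ we have $\sin^2\theta>\epsilon$, and hence $P(\theta)\le\delta$.

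After deferring measurements, $P(\theta)$ is a matrix element of a product of operators of norm at most 1. At most $2L$ of the factors depend on $\theta$, and all their derivatives have norm at most 1. The product rule gives $|P^{(n)}(\theta)|\le(2L)^n$ for every $n\ge1$.

Interpolate $P$ at the $n$ points $\tau(1+i/n)$, for $1\le i\le n$. The absolute values at 0 of the Lagrange basis polynomials sum to at most
$$\sum_{i=1}^n\frac{(2n)^{n-1}}{(i-1)!\,(n-i)!}=\frac{(4n)^{n-1}}{(n-1)!}\le\frac{(4e)^n}4 .$$
The interpolation remainder at 0 is at most $(2L)^n(2\tau)^n/n!$ in absolute value. Therefore
$$\frac12\le P(0)\le\frac{(4e)^n\delta}4+\left(\frac{4eL\tau}n\right)^n.$$
Take $n=\lfloor\log_{4e}(1/\delta)\rfloor\ge1$. The first term on the right is then at most $1/4$, so $4eL\tau/n\ge4^{-1/n}\ge1/4$. This gives $L\ge n/(32e\sqrt\epsilon)$. ∎

Combining the two lower bounds with Theorem 1.2, the optimal number of calls for any class with $d\ge2$, and all sufficiently small $\epsilon$ and $\delta$, is
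$$\Theta\left(\frac1{\sqrt\epsilon}\left[d+\log\frac1\delta\right]\right).$$
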